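# On the support of Bayesian $T$-optimal discriminating designs for steep dose response curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian $T$-optimality criterion is studied for discriminating a logistic curve with unknown location and scale $\delta$ from finitely many linear regression models. As $\delta\to0$, the optimal designs converge to the unique optimal design for a threshold model, and this design has a density in the interior of the design space. It is shown that the number of support points grows at least like $\delta^{-2}$, although the curves vary only on the scale $\delta$. Under a regularity condition the number is asymptotically $\sum_k|I_k|^2/(4\pi\delta)^2$, where the $I_k$ are the intervals carrying the limiting density, and on each interval the points follow a triangular law. For a straight line rival and a uniform prior the condition is verified and the limit design is found in closed form.

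## 1 Introduction

An optimal design is usually expected to use few experimental conditions. For the $T$-optimality criterion of Atkinson and Fedorov (1975) this expectation rests on approximation theory, which relates the size of the support to the number of fitted parameters [see Dette and Titoff (2009)]. If several comparisons involve $n$ fitted parameters in total, then $n+1$ points suffice [see Braess and Dette (2013)]. In the Bayesian criterion every point of the prior creates a new comparison, so this bound says nothing about continuous priors. Explicit solutions are available for some pairs of polynomial models [see Dette et al. (2013)].

Dette, Melas and Guchenko (2015) computed Bayesian $T$-optimal designs for a dose finding study with a prior on the parameters of a logistic curve. Their designs grow from four to six points as the prior becomes more dispersed. They compared this with a theorem of Braess and Dette (2007), by which the support of Bayesian $D$-optimal designs can become arbitrarily large [see Chaloner and Larntz (1989) for earlier numerical evidence]. That theorem concerns another criterion and does not determine a growth rate.

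The example has a further feature. The most dispersed prior lowers the smallest value of the logistic scale parameter from $45.51$ to $8.51$, on a dose range of length $500$. Some of the curves under consideration are therefore close to step functions. We ask what happens to the optimal design when the curve approaches a step at an unknown dose, and how many doses it then uses.

A curve with scale $\delta$ rises over an interval with length of order $\delta$, which suggests about $1/\delta$ doses. We show that this guess is wrong for every prior with a positive analytic density: the order is at least $1/\delta^2$. Under a regularity condition we obtain the exact constant and the limiting distribution of the support points. We know of no earlier determination of such a growth rate for a discriminating design.

The closest results concern the maximization of mutual information. Abbott and Machta (2019) predicted that an optimal input distribution on an interval of Fisher length $L$ has of the order $L^{4/3}$ atoms. Dytso et al. (2020) bounded the number of atoms for the Gaussian channel by counting zeros of analytic functions. Fan et al. (2026) establish the $4/3$ law for the Poisson channel, with its constant and a limiting density of atoms, and report companion results for the Gaussian channel. In our problem the criterion and the exponent are different, and the intervals filled by the support are part of the unknown. The proof counts both zeros and poles of the function in the equivalence theorem. It also borrows the technique of rescaling and classifying limits from the theory of the obstacle problem [see Caffarelli (1998)].

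Section 2 introduces the criterion and describes the limit design. The counting theorems are stated in Section 3, and the straight line rival is solved in Section 4. Section 5 contains the proofs.

## 2 Bayesian $T$-optimal designs for logistic and threshold models

### 2.1 The optimality criterion

On the design space $\mathcal X=[-1,1]$ consider the curves
$$
\eta_\delta(x,\lambda)=\frac1{1+\exp\{(\lambda-x)/\delta\}}\quad(\delta>0),\qquad \eta_0(x,\lambda)=\mathbf 1\{\lambda\le x\}.
$$
The location $\lambda$ has a prior $\mathcal P$ with distribution function $F$. The rival models are $\theta^Tf_j(x)$, $\theta\in\mathbb R^{d_j}$, $j=1,\dots,\nu$, where the components of $f_j$ are linearly independent. The following assumption is made throughout.

**Assumption 2.1.** On an open interval containing $\mathcal X$, the functions $F,f_1,\dots,f_\nu$ are real analytic and $F'>0$. Each rival model contains the constants and a function with different values at $-1$ and $1$.

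Polynomial rivals of any positive degree are admissible. So are normal priors and uniform priors on $[-L,L]$ with $L>1$.

A design is any probability measure $\xi$ on $\mathcal X$. For weights $p_j>0$ with sum one, the Bayesian $T$-optimality criterion is
$$
T_\delta(\xi)=\sum_{j=1}^\nu p_j\int\inf_\theta\int_{\mathcal X}\big[\eta_\delta(x,\lambda)-\theta^Tf_j(x)\big]^2\xi(dx)\,\mathcal P(d\lambda).\tag{2.1}
$$
An intercept in the logistic model would cancel and an amplitude would only multiply (2.1), so both are omitted. We denote by $\xi_\delta$ any maximizer of (2.1), and by $N_\delta\le\infty$ the number of its support points.

Put $M_j(\xi)=\int f_jf_j^Td\xi$. If the matrices $M_j(\xi_\delta)$ are nonsingular, define
$$
k_{j,\delta}(x,y)=f_j(x)^TM_j(\xi_\delta)^{-1}f_j(y),\qquad k_\delta=\sum_jp_jk_{j,\delta},
$$
$$
\Phi_\delta(x)=T_\delta(\xi_\delta)-\sum_jp_j\int\Big[\eta_\delta(x,\lambda)-\int k_{j,\delta}(x,y)\eta_\delta(y,\lambda)\xi_\delta(dy)\Big]^2\mathcal P(d\lambda).\tag{2.2}
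$$
The equivalence theorem states that $\Phi_\delta\ge0$ on $\mathcal X$, with equality on the support of $\xi_\delta$. Its proof in this setting is recalled in Section 5.2.

### 2.2 The threshold model

**Theorem 2.2.** *The maximizer $\xi_0$ of $T_0$ is unique, the matrices $M_j(\xi_0)$ are nonsingular, and $\xi_\delta\to\xi_0$ weakly as $\delta\to0$. The restriction of $\xi_0$ to $(-1,1)$ is nonzero and has a bounded density $\rho$. The function $\Phi_0$ has a Lipschitz derivative on $\mathcal X$, and there is a continuous function $\sigma$ on $\mathcal X$ such that*
$$
\Phi_0''(x)=2\sigma(x)-2F'(x)k_0(x,x)\rho(x)\quad\text{almost everywhere.}\tag{2.3}
$$

In particular, no design with finite support is optimal for the threshold model. Optimal measures consisting of a density and atoms at the end points also occur for correlated errors [see Dette et al. (2016)]. For change point designs under other Bayesian criteria see Atherton et al. (2009).

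Let
$$
Z=\{x\in\mathcal X:\ \Phi_0(x)=\Phi_0'(x)=0\},
$$
with one-sided derivatives at $\pm1$. This compact set contains all zeros of $\Phi_0$ in $(-1,1)$. By (2.3) we may take
$$
\rho(x)=\frac{\sigma(x)}{F'(x)k_0(x,x)}\,\mathbf 1_Z(x).\tag{2.4}
$$
We call $\xi_0$ **regular** if $\sigma>0$ on $Z$ and each end point of $\mathcal X$ that belongs to $Z$ is an atom of $\xi_0$.

On a gap between two points of $Z$ we have $\Phi_0''=2\sigma$, and $\Phi_0'$ vanishes at both ends. Hence every such gap contains a zero of $\sigma$. In the regular case the lengths of the gaps are therefore bounded below, and $Z$ is a finite union of disjoint closed intervals $I_k$, some of which may be single points.

## 3 The number of support points

The first result needs no regularity.

**Theorem 3.1.** *Under Assumption 2.1, $\ \liminf_{\delta\to0}\delta^2N_\delta>0$.*

**Theorem 3.2.** *Let $\xi_0$ be regular. Then $N_\delta<\infty$ for small $\delta>0$, and every continuous function $u$ on $\mathcal X$ satisfies*
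$$
\lim_{\delta\to0}\,(2\pi\delta)^2\sum_{x\in\operatorname{supp}\xi_\delta}u(x)=\int_Zu(x)\operatorname{dist}(x,\mathbb R\setminus Z)\,dx.\tag{3.1}
$$
*In particular,*
$$
\lim_{\delta\to0}\delta^2N_\delta=\frac1{16\pi^2}\sum_k|I_k|^2 .
$$

The observations and the doses thus have different limit distributions. The observations follow (2.4). The doses, counted without weights, follow a triangular law on each $I_k$, which depends on the prior and the rivals only through the end points of $I_k$.

The algorithm of Dette et al. (2015) determines in each step all local minima of the function (2.2) for the current design. At the optimum this function has at least $N_\delta$ minima. A grid with mesh proportional to $\delta$ resolves the regression curves, but it cannot separate these minima when $\delta$ is small.

The exponent $2$ arises as follows. Put $h=2\pi\delta$. Each interior support point $x$ produces a double zero of $\Phi_\delta$ at $x$ and simple poles at $x\pm ih$. For a polynomial $u$, these contribute
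$$
2u(x)-u(x+ih)-u(x-ih)=h^2u''(x)+O(h^4)\tag{3.2}
$$
to the integral $(2\pi i)^{-1}\oint u\,\Phi_\delta'/\Phi_\delta$. The main work is to evaluate this integral independently and to show that there are exactly two further zeros for each interval of positive length.

**Remark 3.3.** The theorems remain valid if finitely many comparisons of fixed real analytic curves with the given rivals are added to (2.1). Examples are Emax curves and logistic curves of fixed scale. Such terms only change the analytic function $q_\delta$ in (5.4) below. Rivals that are nonlinear in their fitted parameters, and discrete priors for the location of the steep curve, are not covered.

## 4 Discrimination from a straight line

Let $s\approx0.405$ be the solution in $(0,1)$ of
$$
\int_0^1\Big(\frac{1-s}{s+x^2}\Big)^2dx=1.\tag{4.1}
$$
It is unique, because the left side decreases from $\infty$ to $0$.

**Theorem 4.1.** *Let the only rival be $\theta_1+\theta_2x$.*

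*(a) If $\mathcal P$ is uniform on $[-L,L]$ with $L>1$, then $\xi_0$ has mass $(1-s)/4\approx0.149$ at each of the points $\pm1$, and the density*
$$
\rho(x)=\frac{1+s}4\Big(\frac{1-s}{s+x^2}\Big)^2,\qquad -1<x<1.
$$

*(b) For this prior, and for every normal prior with a given mean and sufficiently large variance, $\xi_0$ is regular and $Z=[-1,1]$. Consequently*
$$
N_\delta\sim\frac1{(2\pi\delta)^2},
$$
*and the uniform distribution on the support of $\xi_\delta$ converges weakly to the law with density $1-|x|$.*

The design in (a) spreads about $70\%$ of the observations according to a scaled and truncated Student distribution with three degrees of freedom. For a dose range of length $R$ and a logistic scale parameter $\theta$, part (b) reads $N\sim(R/4\pi\theta)^2$ as $R/\theta\to\infty$.

## 5 Proofs

We write $h=2\pi\delta$ and $H=3h/2$. The letters $c,C$ denote positive constants that do not depend on $\delta$ and may change from line to line.

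### 5.1 An auxiliary result

Put $\gamma(z)=z\coth\pi z$ and $\kappa(v)=\frac\pi2\cosh^{-2}\pi v$. Then $\kappa$ is a probability density and
$$
\gamma''(v)=2\pi\,\frac{\pi v\cosh\pi v-\sinh\pi v}{\sinh^3\pi v}=2(\kappa*\kappa)(v)>0 .
$$
For real $v$ define
$$
K(z,v)=\gamma(z-v)-(v-z)\tanh\pi v=\frac{v-z}{\sinh\pi(v-z)}\cdot\frac{\cosh\pi z}{\cosh\pi v}.\tag{5.1}
$$
In the strip $|\operatorname{Im}z|<1$ this function is holomorphic and, locally uniformly in $z$, of order $(1+|v|)e^{-2\pi|v|}$. Moreover $K(i/2,v)=K(3i/2,v)=0$.

**Lemma 5.1.** *Let $\sigma>0$, let $c_0,c_1\in\mathbb R$, and let $\mu\ge0$ be a measure on $\mathbb R$ with $\sup_v\mu([v,v+1])<\infty$. Suppose that*
$$
\varphi(z)=c_0+c_1z+\sigma z^2-\int K(z,v)\mu(dv)
$$
*is nonnegative on $\mathbb R$, has a real zero, and vanishes on $\operatorname{supp}\mu$. Put $\varphi^*=c_0+\frac32ic_1-\frac94\sigma$.*

*(a) We have $\varphi^*\notin[0,\infty)$.*

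*(b) If every real interval of some fixed length contains a zero of $\varphi$, then $\varphi^*=-2\sigma$.*

**Proof.** On the real line $\varphi''=2\sigma-\gamma''*\mu$. Hence $\gamma''*\mu\le2\sigma$ at every real zero.

(a) We may assume $c_1=0$. We use the inequality
$$
\frac t{\sinh\pi t\,\cosh\pi t}\le\frac3{2\pi^2}\gamma''(t),\qquad t\ge0.\tag{5.2}
$$
With $w=2\pi t$ it is equivalent to $3\sinh w\le w(2+\cosh w)$, which follows by comparing power series.

Let $z_0$ be a real zero of smallest modulus. If $\operatorname{supp}\mu$ meets $[0,\infty)$, let $z_+$ be the smallest nonnegative zero. Every $v\ge0$ in $\operatorname{supp}\mu$ satisfies $|z_0|\le z_+\le v$. The function $t/\sinh\pi t$ decreases for $t\geq0$, and $\cosh\pi v\ge\cosh\pi z_+\cosh\pi(v-z_+)$. So (5.1) and (5.2) give
$$
\int_{[0,\infty)}K(z_0,v)\mu(dv)\le\frac3{2\pi^2}(\gamma''*\mu)(z_+)\le\frac{3\sigma}{\pi^2}.
$$
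By symmetry the same bound holds for the negative half-line. From $\varphi(z_0)=0$ we obtain $c_0\le6\sigma/\pi^2<9\sigma/4$, so that $\varphi^*<0$.

(b) As $\varphi''$ is bounded, the hypothesis implies that $\varphi$ and $\varphi'$ are bounded. Let $G$ be the right-continuous primitive of $\mu-\sigma\,dv$ for which $\varphi'=-2\kappa*\kappa*G$. Since $|G(u)-G(v)|\le C(1+|u-v|)$, the difference $G-\kappa*\kappa*G$ is bounded. Thus $G$ is bounded, and $D=\kappa*G$ is bounded and Lipschitz.

Because $\varphi$ vanishes on $\operatorname{supp}\mu$, integration by parts yields
$$
-\sigma\int_{-R}^R\varphi=\int_{(-R,R]}\varphi\,dG=\big[\varphi G\big]_{-R}^R+2\int_{-R}^R(\kappa*D)\,G .
$$
The last integral differs from $\int_{-R}^RD^2$ by
$$
\iint\kappa(u-v)G(u)D(v)\big(\mathbf 1\{|u|\le R\}-\mathbf 1\{|v|\le R\}\big)\,du\,dv .
$$
Therefore
$$
\sigma\int_{-R}^R\varphi+2\int_{-R}^RD^2\le C\Big(\varphi(R)+\varphi(-R)+\int|D(v)|e^{-2\pi||v|-R|}dv\Big).
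$$
The right side is bounded, so $\varphi$ and $D^2$ are integrable. Being uniformly continuous, they vanish at infinity. The right side then tends to zero, which forces $\varphi\equiv0$ on $\mathbb R$.

By analytic continuation $0=\varphi(i/2)=c_0+ic_1/2-\sigma/4$. Hence $c_0=\sigma/4$, $c_1=0$ and $\varphi^*=-2\sigma$. $\Box$

### 5.2 Proof of Theorem 2.2

*Step 1: existence and the equivalence theorem.* Let $\delta\ge0$. For $\Theta=(\theta_1,\dots,\theta_\nu)$ with $\theta_j\in L^2(\mathcal P;\mathbb R^{d_j})$ put
$$
\psi(x,\Theta)=\sum_jp_j\int\big[\eta_\delta(x,\lambda)-\theta_j(\lambda)^Tf_j(x)\big]^2\mathcal P(d\lambda).
$$
This function is continuous in $x$, and $T_\delta(\xi)=\inf_\Theta\int\psi\,d\xi$. Hence $T_\delta$ is weakly upper semicontinuous and has a maximizer.

By the minimax theorem, $\max T_\delta=\inf_\Theta\max_x\psi$. The infimum is attained at some $\Theta^*$, because $\max_x\psi$ is convex, continuous and coercive in $\Theta$. Every optimal design $\xi$ satisfies
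$$
T_\delta(\xi)\le\int\psi(x,\Theta^*)\xi(dx)\le\max_x\psi(x,\Theta^*)=T_\delta(\xi).
$$
So $\psi(\cdot,\Theta^*)$ is maximal on $\operatorname{supp}\xi$, and $\theta_j^*(\lambda)$ is a least squares fit under $\xi$ for $\mathcal P$-almost all $\lambda$. This proves the statement following (2.2).

*Step 2: nonsingularity.* Let $\delta=0$ and let $\xi$ be optimal. Designs on $\{-1,1\}$ have criterion value zero, whereas the uniform design has a positive value. Hence $\xi$ has a support point $x_0\in(-1,1)$.

Suppose that the support is finite. With $M_j^+$ the Moore–Penrose inverse of $M_j(\xi)$, write
$$
\theta_j^*(\lambda)=M_j^+\int_{y\ge\lambda}f_j\,d\xi+n_j(\lambda),\qquad n_j(\lambda)\in\ker M_j(\xi).
$$
Up to an analytic function, $\psi(x,\Theta^*)$ equals $-2\sum_jp_jf_j(x)^T\int_{\lambda\le x}\theta_j^*\,d\mathcal P$. The terms involving $n_j$ are differentiable at $x_0$, because $f_j(x_0)^Tn_j(\lambda)=0$. The other terms make the derivative jump upwards at $x_0$ by
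$$
2F'(x_0)\,\xi(\{x_0\})\sum_jp_jf_j(x_0)^TM_j^+f_j(x_0)>0 .
$$
This is impossible at a maximum. So the support is infinite, and by analyticity all $M_j(\xi)$ are nonsingular.

*Step 3: uniqueness and convergence.* Two maximizers $\xi,\xi'$ of $T_0$ share the fits $\theta_1^*(\lambda)$. Thus $Af_1\,d\xi=f_1\,d\xi'$ as vector measures, where $A=M_1(\xi')M_1(\xi)^{-1}$. Choose $e$ with $e^Tf_1\equiv1$ and put $\chi=e^TAf_1$. Then $d\xi'=\chi\,d\xi$, and $Af_1=\chi f_1$ holds on the support of $\xi$, hence on $\mathcal X$. The continuous function $\chi$ takes its values in the spectrum of $A$, so it is constant. This gives $\xi'=\xi$.

The triangle inequality yields
$$
\sup_\xi\big|T_\delta(\xi)^{1/2}-T_0(\xi)^{1/2}\big|\le\sup_{x\in\mathcal X}\|\eta_\delta(x,\cdot)-\eta_0(x,\cdot)\|_{L^2(\mathcal P)}\to0 .
$$
Upper semicontinuity and uniqueness now imply $\xi_\delta\to\xi_0$. In particular, $M_j(\xi_\delta)$ is nonsingular for small $\delta$.

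*Step 4: a representation of $\Phi_\delta$.* Let $F_\delta(x)=\int\eta_\delta(x,\lambda)\mathcal P(d\lambda)$, and write $F_\delta[x,y]$ for its divided difference. Put $\gamma_h(t)=h\gamma(t/h)$ and $\gamma_0(t)=|t|$. Since $\eta_\delta=\frac12+\frac12\tanh(\pi(x-\lambda)/h)$, the subtraction formula for $\tanh$ gives
$$
\Gamma_\delta(x,y):=\int\eta_\delta(x,\lambda)\eta_\delta(y,\lambda)\mathcal P(d\lambda)=\tfrac12\big\{F_\delta(x)+F_\delta(y)-\gamma_h(x-y)F_\delta[x,y]\big\}.\tag{5.3}
$$
This also holds for $\delta=0$. Expanding (2.2) and using $\int k_\delta(x,y)\xi_\delta(dy)=1$, we obtain
$$
\Phi_\delta(x)=q_\delta(x)-\int\gamma_h(x-y)\,g_\delta(x,y)\,\xi_\delta(dy),\tag{5.4}
$$
where $g_\delta(x,y)=k_\delta(x,y)F_\delta[x,y]$ and
$$
\begin{aligned}
q_\delta(x)={}&T_\delta(\xi_\delta)+\delta F_\delta'(x)+\int k_\delta(x,y)F_\delta(y)\xi_\delta(dy)\\
&-\sum_jp_j\iint k_{j,\delta}(x,y)k_{j,\delta}(x,y')\Gamma_\delta(y,y')\,\xi_\delta(dy)\xi_\delta(dy').
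\end{aligned}
$$

For a small fixed $r>0$, the function $F_\delta$ extends holomorphically to $U=\{|\operatorname{Re}z|<1+r,\ |\operatorname{Im}z|<r\}$. Indeed, in its defining integral replace the segment $[-1-2r,1+2r]$ by the path that runs vertically to height $\operatorname{Im}z$, then horizontally, and then back to the real axis. This path avoids the poles of $\eta_\delta(z,\cdot)$.

On the horizontal part $\eta_\delta$ is a real logistic function. Elsewhere it equals $\mathbf 1\{\operatorname{Re}\lambda<\operatorname{Re}z\}+O(e^{-r/\delta})$. Hence $F_\delta\to F$ uniformly on $U$.

After shrinking $U$, the functions $q_\delta$ and $g_\delta$ are therefore holomorphic on $U$ and $U^2$, and converge uniformly with all derivatives to $q_0$ and $g_0$. In particular, $\Phi_\delta\to\Phi_0$ uniformly on $\mathcal X$, and $g_\delta(x,x)\ge c$ there.

*Step 5: the density.* The functions $\gamma_h(t)$, $\gamma_h'(t)$ and $t\gamma_h''(t)$ are uniformly bounded for $|t|\le2$. So (5.4) gives, uniformly on $\mathcal X$,
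$$
\Phi_\delta''(x)=-g_\delta(x,x)\int\gamma_h''(x-y)\xi_\delta(dy)+O(1).\tag{5.5}
$$
At an interior support point $x$ we have $\Phi_\delta''(x)\ge0$, whence $\xi_\delta([x-h,x+h])\le Ch$. It follows that
$$
\xi_\delta(J)\le C(|J|+h)\quad\text{for every interval }J\subset(-1,1).\tag{5.6}
$$
Thus $\xi_0$ has a bounded density on $(-1,1)$, and the masses of $\xi_\delta$ at the two end points converge to those of $\xi_0$.

Differentiating (5.4) twice for $\delta=0$, in the sense of distributions, gives (2.3) with
$$
2\sigma(x)=q_0''(x)-\int\operatorname{sign}(x-y)\,\partial_x^2\big[(x-y)g_0(x,y)\big]\xi_0(dy),\qquad|x|<1.\tag{5.7}
$$
This function is continuous and has limits at $\pm1$. $\Box$

### 5.3 The function $\Phi_\delta$ near the real axis

We call the support points of $\xi_\delta$ in $(-1,1)$ **nodes**. Both $\Phi_\delta$ and $\Phi_\delta'$ vanish at a node.

**Lemma 5.2.** *Every limit point of nodes as $\delta\to0$ belongs to $Z$. If an end point of $\mathcal X$ is an atom of $\xi_0$, then for small $\delta$ all nodes have distance at least $c\sqrt h$ from it. If $\xi_0$ is regular, then $N_\delta<\infty$ for small $\delta$.*

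**Proof.** By (5.5), $\Phi_\delta''\le C$. So $0\le\Phi_\delta(t)\le C(t-x)^2$ for each node $x$ and all $t\in\mathcal X$. Passing to the limit gives the first claim.

Let $\xi_0(\{1\})>0$ and let $x$ be a node. The bound $\xi_\delta([x-h,x+h])\le Ch$ shows that $1-x>h$. By (5.5),
$$
0=\Phi_\delta(1)=\int_x^1(1-t)\Phi_\delta''(t)\,dt\le C(1-x)^2-c\int_0^ht\gamma_h''(t)\,dt .
$$
The last integral is a positive multiple of $h$, which proves the second claim. The point $-1$ is treated in the same way.

Finally, $\Phi_\delta$ is analytic near $\mathcal X$, so an infinite support forces $\Phi_\delta\equiv0$. For small $\delta$ this is impossible if $\Phi_0\not\equiv0$. If $\Phi_0\equiv0$, regularity gives $\xi_0(\{1\})>0$, and then $\Phi_\delta''(1)\to-\infty$ by (5.5). $\Box$

From now on let $N_\delta<\infty$. By (5.4), $\Phi_\delta$ is meromorphic on $U$. For small $\delta$, its poles in $\{|\operatorname{Re}w|<1,\ |\operatorname{Im}w|\le H\}$ are exactly the points $x\pm ih$ with $x$ a node, and they are simple.

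Put $\mathcal X_h=[-1+h^{2/3},1-h^{2/3}]$. For $x\in\mathcal X_h$ define
$$
S_x(w)=q_\delta(w)-\int(w-y)\tanh\frac{\pi(x-y)}h\;g_\delta(w,y)\,\xi_\delta(dy).
$$
These functions are holomorphic and uniformly bounded on $U$, and real on the real axis. By (5.1),
$$
\Phi_\delta(x+hz)=S_x(x+hz)-h\int K\Big(z,\frac{y-x}h\Big)g_\delta(x+hz,y)\,\xi_\delta(dy).\tag{5.8}
$$
The interior part of $\xi_\delta$ converges to a measure without atoms, and the end point masses converge. Hence (5.7) shows that $S_x''(x)-2\sigma(x)\to0$ uniformly on $\mathcal X_h$.

Let $\mu_x$ be the image of $h^{-1}g_\delta(x,x)\,\xi_\delta|_{(-1,1)}$ under $y\mapsto(y-x)/h$. By (5.6) its mass on unit intervals is uniformly bounded. The contribution of $y=\pm1$ to the integral in (5.8) is smaller than any power of $h$.

With $c_0=h^{-2}S_x(x)$ and $c_1=h^{-1}S_x'(x)$, Taylor's formula now gives
$$
h^{-2}\Phi_\delta(x+hz)=c_0+c_1z+\sigma(x)z^2-\int K(z,v)\mu_x(dv)+o(1),\tag{5.9}
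$$
$$
h^{-2}\Phi_\delta(x+iH)=h^{-2}S_x(x+iH)=c_0+\tfrac32ic_1-\tfrac94\sigma(x)+o(1).\tag{5.10}
$$
Both hold uniformly in $x\in\mathcal X_h$, and (5.9) holds locally uniformly in $|\operatorname{Im}z|<1$. Evaluating (5.9) and its first two derivatives at $z=0$, we get
$$
c_0=\frac{\Phi_\delta(x)}{h^2}+O(1),\qquad c_1=\frac{\Phi_\delta'(x)}h+O(1),\qquad\Phi_\delta''(x)=2\sigma(x)-\int\gamma''d\mu_x+o(1).\tag{5.11}
$$

**Lemma 5.3.** *Let $J\subset\mathcal X_h$ be a compact interval, possibly depending on $\delta$, that contains a node. Suppose $\sigma\ge\sigma_0$ on $J$ for a fixed $\sigma_0>0$. For $x\in J$ let $\hat x$ be a nearest node in $J$, and put $d=x-\hat x$.*

*(a) For small $\delta$ and all $x\in J$, the distance of $\Phi_\delta(x+iH)$ from $[0,\infty)$ is at least $ch^2$.*

*(b) If $x\in J$ and $\operatorname{dist}(x,\operatorname{supp}\xi_\delta)/h\to\infty$, then $\Phi_\delta(x+iy)/\Phi_\delta(x)\to1$ uniformly in $|y|\le H$. Moreover, $\Phi_\delta(x)>0$ and $\operatorname{Im}\Phi_\delta(x+iH)$ has the sign of $d$ for small $\delta$.*

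*(c) If $I\subset Z$ is a fixed open interval on which $\sigma>0$, then $h^{-2}\Phi_\delta(x+iH)\to-2\sigma(x)$ locally uniformly on $I$.*

**Proof.** There is no node strictly between $\hat x$ and $x$. For $t$ in this interval, (5.6) and the decay of $\gamma''$ give
$$
\int\gamma''d\mu_t\le C\big(e^{-|t-\hat x|/h}+e^{-|t-x|/h}\big).
$$
Integrating the last formula in (5.11), we find
$$
\sigma_0|d|-Ch\le\operatorname{sign}(d)\,\Phi_\delta'(x)\le C|d|,\qquad \tfrac12\sigma_0d^2-Ch|d|\le\Phi_\delta(x)\le Cd^2.\tag{5.12}
$$
The same integration between two consecutive nodes in $J$ shows that their distance is $O(h)$.

By (5.10) and (5.11), $\operatorname{Im}\Phi_\delta(x+iH)=H\Phi_\delta'(x)+O(h^2)$. So there is a constant $C_1$ such that, for $|d|\ge C_1h$, this imaginary part has the sign of $d$ and modulus at least $h^2$.

Now take any sequence $\delta\to0$ and points $x\in J$ with $|d|=O(h)$. By (5.11) and (5.12), $c_0$ and $c_1$ are bounded. Along a subsequence $c_0$, $c_1$ and $\sigma(x)$ converge, and $\mu_x$ converges vaguely to a measure $\mu$.

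The limit $\varphi$ of (5.9) is nonnegative on $\mathbb R$ and vanishes at all limits of rescaled nodes. In particular it has a real zero and vanishes on $\operatorname{supp}\mu$. By (5.10) and Lemma 5.1(a),
$$
h^{-2}\Phi_\delta(x+iH)\to\varphi^*\notin[0,\infty).
$$
As the sequence was arbitrary, (a) follows.

In case (b), formula (5.8) gives $h^{-2}\Phi_\delta(x+iy)=c_0+ic_1y/h+O(1)$ for $|y|\le H$. Here $c_0\ge c(d/h)^2$, $c_1=O(|d|/h)$ and $|d|/h\to\infty$. Together with the sign statement above, this proves (b).

In case (c), $\rho>0$ on $I$ by (2.4), so every subinterval of $I$ eventually contains a node. On compact subintervals the gaps between nodes are therefore $O(h)$. Lemma 5.1(b) then applies to every limit $\varphi$ obtained as above, which proves (c). $\Box$

### 5.4 Proofs of the main results

Consider a rectangle $\mathcal R=[\alpha,\beta]+i[-H,H]$ with $-1<\alpha<\beta<1$ and with no zero or pole of $\Phi_\delta$ on its boundary. List the zeros in $\mathcal R$ with multiplicity and delete two copies of each node. The remaining zeros $\zeta$ are called **extra zeros**.

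Nonreal zeros occur in conjugate pairs, and real zeros have even multiplicity because $\Phi_\delta\ge0$. Hence *the extra zeros form pairs with equal real parts*.

For a real polynomial $u$, the residue theorem gives
$$
\frac1{2\pi i}\oint_{\partial\mathcal R}u\,\frac{\Phi_\delta'}{\Phi_\delta}=\sum_{\text{nodes }x\in\mathcal R}\big[2u(x)-u(x+ih)-u(x-ih)\big]+\sum_\zeta u(\zeta).\tag{5.13}
$$
Suppose that $ch^2\le|\Phi_\delta|\le C$ on the upper side, and let $\vartheta(x)$ be a continuous argument of $\Phi_\delta(x+iH)$ with values in $(0,2\pi)$. By conjugate symmetry and integration by parts, the two horizontal sides contribute
$$
-\frac1\pi\operatorname{Im}\int_\alpha^\beta u(x+iH)\,\partial_x\log\Phi_\delta(x+iH)\,dx=\frac1\pi\int_\alpha^\beta u'\vartheta\,dx-\frac1\pi\big[u\vartheta\big]_\alpha^\beta+O\Big(h\log\frac1h\Big)\tag{5.14}
$$
to the left side of (5.13). In both applications below, the lower bound on $|\Phi_\delta|$ and the existence of $\vartheta$ follow from Lemma 5.3(a). The upper bound holds because $\Phi_\delta(x+iH)=S_x(x+iH)$.

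**Proof of Theorem 3.2.** For $I_k=[a,b]$ put
$$
J=[\alpha,\beta]=[a-r,b+r]\cap\mathcal X_h .
$$
Choose $r>0$ so small that the intervals $[a-r,b+r]$ belonging to different $I_k$ are disjoint, that $\sigma>0$ on their intersections with $\mathcal X$, and that they contain no end point of $\mathcal X$ outside $Z$.

By Lemma 5.2 the support is finite for small $\delta$, and every node lies in one of the intervals $J$. The same lemma shows that the distances of $\alpha$ and $\beta$ from the support, divided by $h$, tend to infinity.

It suffices to treat one interval $J$. If it contains no node along some sequence $\delta\to0$, then $a=b$ by (2.4), and there is nothing to prove for that sequence. Otherwise Lemma 5.3 applies.

By part (b) of that lemma, the vertical sides of $\mathcal R$ contribute $o(1)$ to (5.13), as one sees by integrating by parts. Parts (b) and (c) give $\vartheta(\alpha)\to2\pi$ and $\vartheta(\beta)\to0$, and for fixed $x$ in $J$,
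$$
\vartheta(x)\to\begin{cases}2\pi,&x<a,\\ \pi,&a<x<b,\\ 0,&x>b.\end{cases}
$$
By bounded convergence, (5.14) tends to $u(a)+u(b)$. Hence
$$
\sum_{\text{nodes }x\in J}\big[2u(x)-u(x+ih)-u(x-ih)\big]+\sum_\zeta u(\zeta)\longrightarrow u(a)+u(b).\tag{5.15}
$$

The first sum vanishes if $u$ has degree at most one. The choice $u=1$ therefore shows that there are exactly two extra zeros for small $\delta$. They have the same real part, so the choice $u(x)=x$ shows that both tend to $(a+b)/2$.

For $u(x)=x^2$ every term of the first sum equals $2h^2$. Thus $h^2$ times the number of nodes in $J$ tends to $(b-a)^2/4$. For an arbitrary polynomial, (3.2) and (5.15) now yield
$$
h^2\sum_{\text{nodes }x\in J}u''(x)\longrightarrow u(a)+u(b)-2u\Big(\frac{a+b}2\Big)=\int_a^bu''(x)\min(x-a,\,b-x)\,dx .
$$
Every polynomial is of the form $u''$, and the points $\pm1$ contribute only $O(h^2)$ to (3.1). Summation over $k$ and the Weierstrass theorem complete the proof. $\Box$

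**Proof of Theorem 3.1.** By Theorem 2.2 and (2.4), the set $Z\cap\{\sigma>0\}$ has positive measure. Every gap of $Z$ contains a zero of $\sigma$, so this set contains an open interval $I$.

Suppose that $h^2N_\delta\to0$ along some sequence, and fix $[a,b]\subset I$ with $a<b$. We derive a contradiction in three steps.

*Step 1: crude bounds.* We use Jensen's formula and Landau's lemma [see Titchmarsh (1986), Section 3.9, Lemma $\alpha$] in the following form. Let $f$ be holomorphic with $|f|\le e^M|f(w_0)|\ne0$ on the disc $|w-w_0|\le R$, where $M>1$. Then $f$ has $O(M)$ zeros $w_l$ in $|w-w_0|\le R/2$, and
$$
\frac{f'(w)}{f(w)}=\sum_l\frac1{w-w_l}+O(M/R)\qquad\text{for }|w-w_0|\le R/4,
$$
with absolute constants.

For $x\in[a,b]$ put
$$
Q(w)=\prod_{y\in\operatorname{supp}\xi_\delta}\frac{\sinh(\pi(w-y)/h)}{\cosh(\pi(x-y)/h)} .
$$
By (5.4), $Q$ and $Q\Phi_\delta$ are holomorphic and bounded by $C^{N_\delta+1}$ on the disc with centre $x+iH$ and radius $16h$. At the centre $|Q|=1$, and $|Q\Phi_\delta|\ge ch^2$ by Lemma 5.3(c). The quoted results thus apply to both functions with $M=O(h^{-2})$.

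Consequently there is a point $x'\in[x-h,x+h]$ at distance at least $ch^3$ from the real parts of all their zeros $w_l$. On the segment $x'+i[-H,H]$ we then have $\Phi_\delta'/\Phi_\delta=O(h^{-5})$.

Let $\alpha$ and $\beta$ be the points $x'$ belonging to $x=a$ and $x=b$. Covering $\mathcal R$ with $O(1/h)$ discs shows that it contains $O(h^{-3})$ extra zeros.

*Step 2: the contour integral.* Let $W(x)=(x-a)(b-x)$. Consider polynomials $u$ with $u(a)=0$ and $u'=W^6\ell$, where $\ell$ is affine with bounded real coefficients.

On the left and right sides of $\mathcal R$, the polynomial $u$ differs by $O(h^7)$ from $0$ and $u(b)$, respectively. Replacing it by these constants changes (5.13) by $o(1)$.

By Lemma 5.3(c), $\vartheta\to\pi$ uniformly, so (5.14) is $o(1)$. Since $\Phi_\delta(\beta)>0$, the argument of $\Phi_\delta$ changes by $\pi m+o(1)$ between $\beta$ and $\beta+iH$, where $m$ is an **odd** integer depending on $\delta$. By symmetry, the right side of $\mathcal R$ contributes $m\,u(b)+o(1)$. The sum over the nodes in (5.13) is $O(h^2N_\delta)=o(1)$. Therefore
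$$
\sum_\zeta u(\zeta)=m\,u(b)+o(1).\tag{5.16}
$$

*Step 3: parity.* Note that $\operatorname{Re}u(\zeta)=u(\operatorname{Re}\zeta)+O(h^2)$. Taking $u=W^7$ in (5.16) and using Step 1, we see that there are only $O(1/h)$ extra zeros over any compact subinterval of $(a,b)$. Applying this to a slightly larger interval in $I$ shows that $\mathcal R$ itself contains $O(1/h)$ extra zeros.

We may therefore replace $u(\zeta)$ by $u(\operatorname{Re}\zeta)$ in (5.16). The result is
$$
\int_a^bW(x)^6\ell(x)\,m(x)\,dx=o(1),\qquad m(x)=m-\#\{\zeta:\operatorname{Re}\zeta>x\}.
$$
The function $m(x)$ is nondecreasing. Its values are odd, because the extra zeros come in pairs. So there is $t\in[a,b]$ such that $m(x)\le-1$ on $(a,t)$ and $m(x)\ge1$ on $(t,b)$. For $\ell(x)=x-t$ the integral is at least
$$
\min_{t\in[a,b]}\int_a^bW(x)^6|x-t|\,dx>0,
$$
which is a contradiction. $\Box$

**Proof of Theorem 4.1.** (a) Let $\xi$ be the stated measure and put $\tau(x)=(1-s)/(s+x^2)$. By (4.1), $\int_{-1}^1\tau^2=2$, so $\xi$ is a probability measure. Its mean is zero. The identity
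$$
\int_{-1}^1(s-x^2)\tau^2dx=(1-s)^2\Big[\frac x{s+x^2}\Big]_{-1}^1=\frac{2(1-s)^2}{1+s}
$$
shows that its second moment is $s$.

Thresholds with $|\lambda|>1$ are fitted exactly. For $|\lambda|<1$ the least squares line is $A(\lambda)+B(\lambda)x$, where
$$
A(\lambda)=\xi([\lambda,1]),\qquad B(\lambda)=\frac1s\int_{[\lambda,1]}y\,\xi(dy)=\omega\,(1+\tau(\lambda)),\qquad\omega=\frac{1-s^2}{8s}.
$$
Fubini's theorem gives $\int_{-1}^1B=1$. Moreover $\int_{-1}^1B(B-2\omega)=\omega^2\int_{-1}^1(\tau^2-1)=0$, so that $\int_{-1}^1B^2=2\omega$.

Consider the function
$$
\Psi(x)=\frac1{2L}\int_{-1}^1\big[\mathbf 1\{\lambda\le x\}-A(\lambda)-B(\lambda)x\big]^2d\lambda .
$$
Using $A'=-\rho$ and $B'(x)=-x\rho(x)/s$, we obtain on $(-1,1)$
$$
2L\,\Psi''(x)=2\Big(1+\frac{x^2}s\Big)\rho(x)-4B(x)+2\int_{-1}^1B^2=4\omega\tau-4\omega(1+\tau)+4\omega=0 .
$$
By symmetry $\Psi$ is even, so it is constant on $\mathcal X$, with value $\int\Psi\,d\xi=T_0(\xi)$. Every design $\xi'$ satisfies $T_0(\xi')\le\int\Psi\,d\xi'=T_0(\xi)$. Hence $\xi=\xi_0$.

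(b) For the uniform prior we have just shown that $\Phi_0\equiv0$. By (2.3), $\sigma=F'(1+x^2/s)\rho>0$ on $\mathcal X$. Both end points are atoms, so $\xi_0$ is regular.

The threshold problem depends on the prior only through its restriction to $\mathcal X$. Multiplying this restriction by a positive constant changes neither $\xi_0$ nor its regularity. Normalize it to have mass one. As the variance of a normal prior tends to infinity, the normalized density then tends to $1/2$, uniformly on a complex neighbourhood of $\mathcal X$.

The criteria therefore converge uniformly. By uniqueness the threshold designs converge weakly to the design in (a), and the functions $q_0,g_0$ converge as well. By (5.7) and (2.4) the interior densities are uniformly bounded. Hence the end point masses converge, and (5.7) shows that $\sigma$ converges uniformly on $\mathcal X$.

For a large variance, both end points are thus atoms and $\sigma>0$ on $\mathcal X$. The nonnegative function $\Phi_0$ vanishes at $\pm1$, and by (2.3) it is strictly convex on every component of $\{\Phi_0>0\}$. This forces $\Phi_0\equiv0$, so $\xi_0$ is regular with $Z=[-1,1]$. The remaining assertions follow from Theorem 3.2. $\Box$

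## References

Abbott, M. C. and Machta, B. B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *Journal of Statistical Physics*, 176:214–227.

Atherton, J., Charbonneau, B., Wolfson, D. B., Joseph, L., Zhou, X., and Vandal, A. C. (2009). Bayesian optimal design for changepoint problems. *Canadian Journal of Statistics*, 37:495–513.

Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. *Biometrika*, 62:57–70.

Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Annals of Statistics*, 35:772–792.

Braess, D. and Dette, H. (2013). Optimal discriminating designs for several competing regression models. *Annals of Statistics*, 41:897–922.

Caffarelli, L. A. (1998). The obstacle problem revisited. *Journal of Fourier Analysis and Applications*, 4:383–402.

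Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. *Journal of Statistical Planning and Inference*, 21:191–208.

Dette, H., Melas, V. B., and Guchenko, R. (2015). Bayesian $T$-optimal discriminating designs. *Annals of Statistics*, 43:1959–1985. arXiv:1412.2548.

Dette, H., Melas, V. B., and Shpilev, P. (2013). Robust $T$-optimal discriminating designs. *Annals of Statistics*, 41:1693–1715.

Dette, H., Pepelyshev, A., and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Annals of Statistics*, 44:113–152.

Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *Annals of Statistics*, 37:2056–2082.

Dytso, A., Yagli, S., Poor, H. V., and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Transactions on Information Theory*, 66:2006–2022.

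Fan, L., Zou, J., Gao, J., Chen, J., and Wang, J. (2026). Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel. arXiv:2612.15358.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*. Oxford University Press, 2nd edition.
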